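# Exact Power Sampling: Unbiased, Minimax-Optimal Scaling Factors from Finitely Many Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

The power distribution $\pi\propto p^\alpha$ sharpens a language model without training. Ji et al. (2026) decompose it into low-temperature token probabilities and scaling factors that sum over all possible futures. With $M$ rollouts in place of those sums, their best estimator has bias $O(M^{-2})$, has squared error of order $M^{-1}$, and can be negative. We prove that the decomposition holds *exactly in expectation* when the sums run over one sampled set of futures, for every model and every real $\alpha>1$. With $r=\|p\|_\alpha$, the set costs at most $M+9\alpha/r$ rollouts on average. The resulting probabilities are nonnegative, with mean squared error $O_\alpha(\min\{(Mr)^{-\alpha},M^{1-2\alpha}r^{-2\alpha}\})$. This rate is minimax optimal, even among biased, adaptive algorithms with full access to the logits. We also determine the sharp cost of exactness. On every model whose power distribution has only small atoms, an exact sample requires $(c_\alpha+o(1))/r$ independent rollouts, and this many suffice, where $c_\alpha=\max_{u>0}u^{-1}\log(1+u^\alpha)$.

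## 1 Introduction

Part of the benefit of post-training a large language model (LLM) appears to come from concentrating probability on trajectories that the model already produces. Karan & Du (2025) obtain such concentration at inference time by targeting the power distribution with Markov chain Monte Carlo (MCMC). Ji et al. (2026) give an autoregressive alternative. Their main theorem writes each next-token probability of the power distribution as a low-temperature probability rescaled by a factor $\zeta$.

That factor is a sum over exponentially many continuations, and the identity is lost once the sum is estimated. A jackknife reduces the resulting bias but does not remove it, and accuracy $\varepsilon$ still takes order $\varepsilon^{-2}$ rollouts. The later particle bound of Nguyen et al. (2026) has the same dependence on $\varepsilon$. Yan et al. (2027) sample exactly at cost $O_\alpha(1/\|p\|_\alpha)$ without using likelihoods. Their guarantee is for integer $\alpha$, its constant grows at least exponentially in $\alpha$, and averaging independent exact samples again gives $\varepsilon^{-2}$.

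We show that both the bias and the Monte Carlo rate can be avoided. Our contributions are as follows.

1. We prove a version of the decomposition over finitely many sampled futures that is exact for the whole trajectory (Theorem 3.1). It gives unbiased, nonnegative probabilities with root mean squared error $\varepsilon$ from $O(\alpha\,\varepsilon^{-2/\alpha}/\|p\|_\alpha)$ rollouts. At the customary $\alpha=4$, the dependence $\varepsilon^{-2}$ becomes $\varepsilon^{-1/2}$.
2. We determine the minimax error at every budget, up to factors depending only on $\alpha$. The lower bound covers all algorithms that query next-token distributions (Theorem 4.1).
3. We give an exact sampler for every real $\alpha>1$ whose cost is linear in $\alpha$, and find the optimal leading constant for independent rollouts (Lemma 3.2 and Theorem 4.2).

## 2 Power Distributions & Rollout Access

Fix a finite vocabulary $\mathcal V$, a prompt, any tokens already generated, and $\alpha>1$. Let $L$ be the number of remaining positions, padding after the end-of-sequence token. The model gives a distribution $p$ on $\Omega=\mathcal V^L$. Sums over continuations are restricted to its support. Define

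$$
r=\|p\|_\alpha=\Big(\sum_y p(y)^\alpha\Big)^{1/\alpha},\qquad \pi(y)=\frac{p(y)^\alpha}{r^\alpha},\qquad \pi_{\max}=\max_y\pi(y).
$$

Thus $1/r=e^{(1-1/\alpha)H_\alpha(p)}$, where $H_\alpha$ is the Rényi entropy. We write $\pi(f)=\sum_y\pi(y)f(y)$. For a prefix $h$ and a token $a$, Theorem 3.1 of Ji et al. (2026) states that

$$
\pi(a\mid h)=\frac{p(a\mid h)^\alpha\,\zeta(ha)}{\sum_{b}p(b\mid h)^\alpha\,\zeta(hb)},\qquad \zeta(h)=\sum_z p(z\mid h)^\alpha, \tag{1}
$$

where $z$ ranges over all completions of $h$.

**Access to the Model.** A *rollout* is an independent draw $y\sim p$ together with its likelihood $p(y)$. Our algorithms use nothing else. In particular, they are not given $r$. A sampler is *exact* if, for every distribution $p$ on $\Omega$, it stops almost surely and its output has law $\pi$.

We also consider the stronger *logit algorithms*. These request $p(\cdot\mid h)$ at arbitrary prefixes, adaptively and in any order. They are charged only for the number of *paths* explored, meaning the queried prefixes that are not proper prefixes of other queried prefixes. This class contains lookahead methods, tree search, MCMC and particle methods. A rollout costs at most one path. Arithmetic and random numbers are exact and free throughout.

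**A Recurring Constant.** For $\gamma>1$, let

$$
c_\gamma=\max_{u>0}\frac{\log(1+u^\gamma)}{u},\qquad\text{so that}\qquad e^u-1\ge (u/c_\gamma)^\gamma\quad\text{for all }u\ge0. \tag{2}
$$

The maximum exists because the ratio vanishes at both ends. Taking $u=e$, and using $1+u^\gamma\le e^{\gamma u}$, gives $\gamma/e\le c_\gamma\le\gamma$. Numerically, $c_2\approx0.805$ and $c_4\approx1.479$.

## 3 Decomposing Power Distributions over Sampled Futures

Our main result keeps the form of Equation 1 and restricts its sums to a random set $S\subseteq\Omega$. For $M>0$, put $\theta(y)=1-e^{-Mp(y)}$ and define

$$
\hat\pi(a\mid h)=\frac{p(a\mid h)^\alpha\,\hat\zeta(ha)}{\sum_b p(b\mid h)^\alpha\,\hat\zeta(hb)},\qquad \hat\zeta(h)=\sum_{z:\,hz\in S}\frac{p(z\mid h)^\alpha}{\theta(hz)}. \tag{3}
$$

These conditionals are probability vectors at every proper prefix of a member of $S$, and generation reaches no other prefixes. Let $\hat\pi$ denote the distribution on $\Omega$ that they generate.

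**Theorem 3.1.** *For every model $p$, every $\alpha>1$ and every $M>0$, Algorithm 1 returns a nonempty set $S$ using at most $M+9\alpha/r$ rollouts in expectation, and the following hold.*

*(i) For every $y\in\Omega$, $\ \mathbb E[\hat\pi(y)]=\pi(y)$. Hence autoregressive generation with Equation 3 produces a trajectory whose law is exactly $\pi$.*

*(ii) For every $f:\Omega\to\mathbb R^d$ whose range has Euclidean diameter at most $D$,*

$$
\mathbb E\,\|\hat\pi(f)-\pi(f)\|^2\le\frac94D^2\min\left\{\Big(\frac{c_\alpha}{Mr}\Big)^{\alpha},\ \frac1{r^{2\alpha}}\Big(\frac{c_{2\alpha-1}}{M}\Big)^{2\alpha-1}\right\}.
$$

*In particular, the whole next-token vector satisfies this bound with $D^2=2$.*

*Proof sketch.* The set $S$ consists of the distinct members of a Poisson number of rollouts, together with one exact draw from $\pi$. The extra draw tilts the law of the set by precisely the random denominator of $\hat\pi$, which gives (i). The variance contributed by $y$ carries a factor $1/(e^{Mp(y)}-1)$, and two applications of Equation 2 give (ii). Appendix A.1 contains the full proof. ∎

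As $M\to\infty$, the set $S$ fills the support and $\theta\to1$, so Equation 1 is the limiting case of Theorem 3.1. At finite $M$, one set serves all $L$ positions, with no truncation of the vocabulary or the horizon. Part (ii) also applies to the law of the next block of tokens, or of the extracted final answer.

### 3.1 Estimation from Distinct Rollouts

Ji et al. average $p(z\mid ha)^{\alpha-1}$ over rollouts, so each continuation is counted as often as it appears. Their estimator is a smooth function of sample means. It therefore has a nonzero Gaussian limit at scale $M^{-1/2}$ whenever at least two tokens are possible and one of them has continuations of unequal positive likelihood. For a fixed model the jackknife moves the estimate by only $O(1/M)$, and leaves this limit unchanged.

The number of repetitions is avoidable noise, because the first appearance of $y$ already reveals $p(y)$. In a Poisson pool with $\lambda=Mp(y)$, the count of $y$ has relative variance $1/\lambda$. The indicator that $y$ appears has relative variance $1/(e^\lambda-1)$. Equation 3 uses the indicator, divided by its mean as in Horvitz & Thompson (1952). The gain is largest on likely continuations, which are the ones that powering emphasises.

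### 3.2 Bias Analysis and Removal

A ratio of unbiased estimates is generally biased. A remedy from survey sampling is to draw one member of the sample from the target itself (Lahiri, 1951; Midzuno, 1952). The next lemma supplies that member without knowledge of $r$ or of $\max_y p(y)$.

**Lemma 3.2.** *For every real $\alpha>1$, there is an exact sampler that uses at most $9\alpha/r$ rollouts in expectation on every model.*

The sampler combines two subroutines. The first, whenever it succeeds, returns a draw from $\pi$, whatever scale $s$ it is given.

> **Subroutine Trial$(s,K)$**, for $s>0$ and an integer $K\ge1$.
>
> 1. Draw $\mathrm{Poisson}(m)$ rollouts, where $m=c_\alpha s$. Put $w(y)=(s\,p(y))^\alpha$. Call $y$ *light* if $Kw(y)\le m\,p(y)$, and *heavy* otherwise.
> 2. Keep each light rollout, repetitions included, independently with probability $Kw(y)/(m\,p(y))$. Let $J$ be the number kept.
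> 3. Mark each distinct heavy rollout independently with probability $\dfrac{w(y)}{(1+w(y))(1-e^{-mp(y)})}$.
> 4. If nothing is marked and $J\le K$, then with probability $J/K$ return a uniformly chosen kept rollout.
> 5. If exactly one continuation is marked and $J<K$, return it.
> 6. In all remaining cases, fail.

Equation 2 says that $1+w(y)\le e^{mp(y)}$, which is exactly the condition for the probability in step 3 to be at most one. The second subroutine finds a scale of order $1/r$, where success is likely.

> **Subroutine Scale$(\beta)$**, for $\beta>0$.
>
> 1. Draw rollouts at the arrival times of a simulated unit-rate Poisson process.
> 2. When $y$ first appears, at time $t_y$, set an alarm for time $\max\{t_y,\ \beta\,(p(y)t_y)^{1/\alpha}/p(y)\}$.
> 3. Stop at the time $\tau$ of the first alarm, and return $s=\tau/\beta$.

Appendix A.2 analyses both subroutines and proves the lemma.

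### 3.3 Exact Power Sampling

Algorithm 1 assembles these parts. Its first step is the sampler of Lemma 3.2, and every call uses fresh randomness.

> **Algorithm 1: Exact Power Sampling.** Inputs: $\alpha$ and $M$.
>
> 1. Repeat $s\leftarrow\mathrm{Scale}(\alpha)$ followed by $\mathrm{Trial}(s,1)$ until a continuation $X$ is returned.
> 2. Draw $\mathrm{Poisson}(M)$ rollouts, and let $S_0$ be the set of distinct ones.
> 3. Return $S=S_0\cup\{X\}$ and the conditionals of Equation 3.

The budget can also be chosen from the data, so that a target accuracy is met with no prior information on the model.

**Corollary 3.3.** *Given only $\alpha$ and $\varepsilon\in(0,1]$, one can construct a random distribution $\hat\pi$ with $\mathbb E\hat\pi=\pi$ and $\mathbb E\|\hat\pi(f)-\pi(f)\|^2\le\varepsilon^2D^2$ for every $f$ as above, using at most $16\alpha\,\varepsilon^{-2/\alpha}/r$ rollouts in expectation. For $\delta\le1/2$, any given next-token probability can be estimated within $\varepsilon$ with probability $1-\delta$ using $O(\alpha\,\varepsilon^{-2/\alpha}\log(1/\delta)/r)$ rollouts in expectation, with an absolute constant.*

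The proof is in Appendix A.3. The corresponding guarantee of Ji et al. is $O(\varepsilon^{-2}\log(1/\delta))$ rollouts per candidate token, with a constant depending on the vocabulary and horizon.

## 4 Optimality Results

### 4.1 Building Intuition: Sharp vs. Flat Futures

Suppose that a model first selects one of $n$ equally likely prefixes, which we call cells. A *sharp* cell has a deterministic continuation. A *flat* cell has a long uniform continuation and contributes almost nothing to $\pi$. The type of a cell can be learned only by entering it.

Each sharp cell has mass $(nr)^{-\alpha}$ under $\pi$, so there is room for $\nu=\min\{(nr)^\alpha,n\}$ of them. If sharp cells are placed at random and only half of the cells are entered, their number remains uncertain by about $\sqrt\nu$. This suggests a squared error of $\nu(nr)^{-2\alpha}$, which gives both terms of Theorem 3.1 when $n$ is comparable to $M$. The two regimes meet at a budget of order $e^{H_\alpha(p)}$.

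### 4.2 Minimax Error

Let $\mathcal P_\rho$ be the class of models on $\Omega$ with $\|p\|_\alpha\ge\rho$. Consider logit algorithms that explore at most $Q$ paths in expectation on each model in $\mathcal P_\rho$. Let $\mathcal R(Q,\rho)$ be the infimum, over these algorithms, of the worst-case mean squared Euclidean error on $\mathcal P_\rho$ for the next-token vector of $\pi$. The algorithms may be biased and may know $\rho$.

**Theorem 4.1.** *Let $|\mathcal V|\ge2$, $0<\rho\le1/2$, $Q\ge1$ and $L\ge1+\frac{\alpha}{\alpha-1}\log_2(16\max\{Q,1/\rho\})$.*

*(i) Up to factors depending only on $\alpha$,*

$$
\mathcal R(Q,\rho)\asymp\min\left\{1,\ \frac1{(Q\rho)^\alpha},\ \frac1{Q^{2\alpha-1}\rho^{2\alpha}}\right\}.
$$

*For $Q\ge18\alpha/\rho$, Algorithm 1 attains this rate.*

*(ii) Every exact logit sampler explores at least $1/(10\rho)$ paths in expectation on some model in $\mathcal P_\rho$.*

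Thus adaptive exploration, other proposals and tolerance of bias cannot improve the worst-case rate of Theorem 3.1. Two tokens and a logarithmic horizon already force it. The proof is in Appendix A.4.

### 4.3 The Price of Exactness

For independent rollouts we can identify the leading constant. The following bounds hold on each individual model for which no single trajectory carries much of $\pi$.

**Theorem 4.2.** *For every $\alpha>1$ and $\eta>0$, there is a $\delta>0$, independent of $\mathcal V$ and $L$, with the following properties.*

*(i) Some exact rollout sampler has expected cost at most $(c_\alpha+\eta)/r$ on every model with $\pi_{\max}\le\delta$.*

*(ii) Every exact rollout sampler has expected cost at least $(c_\alpha-\eta)/r$ on every model with $\pi_{\max}\le\delta$.*

*Proof sketch.* A continuation of probability $ur$ escapes $N$ rollouts with probability about $e^{-urN}$. If it were present, all other continuations together would have target mass at most $1/(1+u^\alpha)$. Exactness forces the first quantity below the second, and optimising $u$ gives $c_\alpha$. Conversely, Trial with a large $K$ almost always succeeds when $s$ is just below $1/r$, and that scale can be located at negligible cost. Appendix A.5 gives the details. ∎

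Since $c_\alpha\ge\alpha/e$, the linear dependence on $\alpha$ in Lemma 3.2 is optimal for rollout samplers. Using the sampler of (i) in Algorithm 1 lowers its cost on these models to $M+(c_\alpha+\eta)/r$.

## 5 Related Works

**Power Sampling.** Approximate samplers include MCMC (Karan & Du, 2025; Zhou et al., 2026), lookahead (Ji et al., 2026) and particle methods (Azizi et al., 2026; Nguyen et al., 2026). Nguyen et al. state Equation 1 for blocks and bound the mean absolute error of $M$ weighted particles at order $M^{-1/2}$. Talwar et al. (2026) report that existing samplers do not converge to $\pi$ at practical budgets. Since $\pi/p\le1/r$, independent Metropolis–Hastings has total variation error at most $(1-r)^M$ (Mengersen & Tweedie, 1996), so geometrically small bias was already available. Huang et al. (2024) prove lower bounds for a related sharpening problem.

The closest exact sampler is that of Yan et al. (2027). For integer exponents they establish the scale $1/\|p\|_\alpha$ using collisions and coupling from the past. Their lower bound, like Theorem 4.2(ii), uses the requirement that one sampler be exact on every model. They do not observe likelihoods. Our results therefore do not settle their questions about fractional exponents and the dependence on $\alpha$, but answer the same questions when likelihoods are available, as in Ji et al.

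**Survey Sampling and Entropy Estimation.** Several of our tools are classical. Discarding repetitions goes back at least to Basu (1958), and Kool et al. (2019) use inclusion weights for sequence models. Lee et al. (2014, Section 6.3) remove the bias of a self-normalised estimate by adding a perfect sample, at the usual square-root rate. The marking step of Trial is conditional Poisson sampling (Hájek, 1964), and Scale is a variant of an exponential race (see Maddison et al., 2014). Our rollouts are the probability-revealing samples of Onak & Sun (2018). The exponent $1-1/\alpha$ is familiar from Rényi entropy estimation (Caferov et al., 2015; Obremski & Skorski, 2017). To our knowledge, the two-regime minimax rate, the sampler of Lemma 3.2 and the sharp constant are new.

## 6 Conclusions and Future Work

The token-level decomposition of the power distribution can be realised from finitely many rollouts with no bias and with minimax-optimal error. Our results are theoretical, and we report no experiments. The scale $1/r$ is exponential in the Rényi entropy and may be prohibitive for long generations. Theorem 4.1 shows that removing it requires further assumptions on the model. It remains to find such assumptions that trained LLMs satisfy, and to determine the optimal constant when $\pi$ has large atoms.

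## Impact Statement

Exact samples and unbiased probabilities can serve as a reference for evaluating approximate samplers on short or low-entropy continuations. Our guarantees concern fidelity to $\pi$. They do not imply that the trajectories favoured by $\pi$ are correct or safe.

## A Theoretical Results

### A.1 Proof of Theorem 3.1

By Lemma 3.2, proved independently in Appendix A.2, we have $X\sim\pi$ and the stated bound on the cost.

**The generated law.** For $A\subseteq\operatorname{supp}p$, let $G(A)=\sum_{y\in A}\pi(y)/\theta(y)$. Let $S_h$ be the set of members of $S$ that extend $h$. Then $p(h)^\alpha\hat\zeta(h)=r^\alpha G(S_h)$, so Equation 3 reads $\hat\pi(a\mid h)=G(S_{ha})/G(S_h)$. Multiplying along a trajectory gives

$$
\hat\pi(y)=\frac{\mathbf 1\{y\in S\}\,\pi(y)}{\theta(y)\,G(S)}. \tag{4}
$$

**Part (i).** By Poisson splitting, the events $\{y\in S_0\}$ are independent, with probabilities $\theta(y)$. Since $X$ is independent of $S_0$,

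$$
\mathbb P(S=A)=\sum_{x\in A}\pi(x)\,\mathbb P\big(S_0\setminus\{x\}=A\setminus\{x\}\big)=G(A)\,\mathbb P(S_0=A). \tag{5}
$$

Equations 4 and 5 give $\mathbb E\hat\pi(y)=\mathbb P(y\in S_0)\,\pi(y)/\theta(y)=\pi(y)$.

**Part (ii).** Subtract $\pi(f)$ from $f$, so that $\pi(f)=0$ and $\|f(y)\|\le D$. Put

$$
F(A)=\sum_{y\in A}\frac{\pi(y)f(y)}{\theta(y)},\qquad R(A)=\frac{F(A)}{G(A)},\qquad v=\sum_y\frac{\pi(y)^2}{e^{Mp(y)}-1},
$$

with $R(\emptyset)=0$. Then $\hat\pi(f)=R(S)$ and $\|R\|\le D$. Also $\mathbb EF(S_0)=0$ and $\mathbb EG(S_0)=1$. The variables $\mathbf 1\{y\in S_0\}/\theta(y)$ are independent with variances $1/(e^{Mp(y)}-1)$, so

$$
\mathbb E\|F(S_0)\|^2\le D^2v,\qquad \mathbb E\,(G(S_0)-1)^2=v.
$$

Every real $g$ satisfies $g\le\frac54g^2+(1-g)^2$, as the difference is $(\frac32g-1)^2$. Together with Equation 5, this yields

$$
\mathbb E\|R(S)\|^2=\mathbb E\big[G(S_0)\|R(S_0)\|^2\big]\le\tfrac54\,\mathbb E\|F(S_0)\|^2+D^2\,\mathbb E(G(S_0)-1)^2\le\tfrac94D^2v.
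$$

Finally, Equation 2 gives, for every $\gamma>1$,

$$
v\le r^{-2\alpha}(c_\gamma/M)^\gamma\sum_yp(y)^{2\alpha-\gamma}.
$$

The sum equals $r^\alpha$ for $\gamma=\alpha$ and equals $1$ for $\gamma=2\alpha-1$. These are the two claimed bounds. For the next-token vector, let $f(y)$ be the standard basis vector of the first token of $y$. ∎

### A.2 Proof of Lemma 3.2

**Output law of Trial.** Fix $s$ and $K$. For light $y$, the numbers $J_y$ of kept copies are independent $\mathrm{Poisson}(Kw(y))$ variables. Independently of these and of each other, the heavy $y$ are seen and marked with probabilities $w(y)/(1+w(y))$. The probability of no mark is $P_0=\prod_{y\text{ heavy}}(1+w(y))^{-1}$.

A heavy $y$ is the only marked continuation with probability $w(y)P_0$. A light $y$ is returned with probability $P_0\,\mathbb E[J_y\mathbf 1\{J\le K\}]/K$. The Poisson identity $j\,\mathbb P(J_y=j)=Kw(y)\,\mathbb P(J_y=j-1)$ shows that $\mathbb E[J_y\mathbf 1\{J\le K\}]=Kw(y)\,\mathbb P(J<K)$. In both cases, therefore,

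$$
\mathbb P(\text{Trial returns }y)=\pi(y)\cdot W P_0\,\mathbb P(J<K),\qquad W=\sum_yw(y)=(sr)^\alpha. \tag{6}
$$

So the output conditioned on success has law $\pi$. This remains true when $s$ is chosen from earlier rollouts. For $K=1$, the inequality $(1+w)^{-1}\ge e^{-w}$ shows that the success probability is at least $We^{-W}$.

**Output law of Scale.** The variables $p(y)t_y$ are independent standard exponentials. The alarm of $y$ rings by time $t$ exactly when $p(y)t_y\le\min\{tp(y),(tp(y)/\beta)^\alpha\}$. Use $p(y)=r\pi(y)^{1/\alpha}$ and $W=(\tau r/\beta)^\alpha$ to obtain

$$
\mathbb P(W>x)=\exp\Big(-\sum_y\min\big\{\beta(x\pi(y))^{1/\alpha},\ x\pi(y)\big\}\Big).
$$

Since $\pi(y)^{1/\alpha}\ge\pi(y)$, it follows that

$$
e^{-x}\le\mathbb P(W>x)\le e^{-\min\{\beta x^{1/\alpha},\,x\}}, \tag{7}
$$

$$
\mathbb P(W>x)=e^{-x}\quad\text{whenever } x\,\pi_{\max}\le\beta^{\alpha/(\alpha-1)}. \tag{8}
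$$

No alarm precedes the arrival that sets it, so $\tau$ is a stopping time. By optional stopping, Scale uses $\mathbb E\tau$ rollouts in expectation.

**Cost.** Take $\beta=\alpha$ and put $x_0=\alpha^{\alpha/(\alpha-1)}$. Then $x_0\ge e$, because $\alpha\log\alpha\ge\alpha-1$. Also $(t/\alpha)^\alpha\le t$ for $t\le x_0$. Equation 7 now gives

$$
r\,\mathbb E\tau\le\int_0^\infty e^{-\min\{t,(t/\alpha)^\alpha\}}dt\le\alpha\,\Gamma(1+1/\alpha)+e^{-e}\le1.07\,\alpha. \tag{9}
$$

The ensuing Trial has expected cost $c_\alpha\mathbb E\tau/\alpha\le\mathbb E\tau$. By Equation 8, $W$ has density $e^{-x}$ on $(0,e)$, so a round succeeds with probability at least

$$
\int_0^e xe^{-2x}dx=\frac{1-(1+2e)e^{-2e}}4>0.24.
$$

The rounds are independent and identically distributed. By Wald's identity, the total expected cost is at most $2.14\alpha/(0.24\,r)<9\alpha/r$. By Equation 6, the output has law $\pi$. ∎

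### A.3 Proof of Corollary 3.3

Run $\mathrm{Scale}(\alpha)$ twice to obtain $s_1,s_2$. Then run Algorithm 1 with

$$
M=c_\alpha\Big(\frac3{2\varepsilon}\Big)^{2/\alpha}(s_1^\alpha+s_2^\alpha)^{1/\alpha}.
$$

Theorem 3.1 applies conditionally on $M$, so $\hat\pi$ is unbiased. With $W_i=(s_ir)^\alpha$, its mean squared error is at most $\varepsilon^2D^2\,\mathbb E[1/(W_1+W_2)]$. By Equation 7, each $W_i$ stochastically dominates a standard exponential. The last expectation is thus at most $\int_0^\infty x^{-1}\cdot xe^{-x}dx=1$.

Equation 9 gives $\mathbb E(s_1+s_2)\le2.14/r$. Since $(s_1^\alpha+s_2^\alpha)^{1/\alpha}\le s_1+s_2$, the expected cost is at most

$$
\big(2.14+\tfrac94\cdot2.14\,\varepsilon^{-2/\alpha}+9\big)\frac\alpha r\le\frac{16\alpha\,\varepsilon^{-2/\alpha}}r.
$$

For one token we have $D=1$. A run at accuracy $\varepsilon/2$ errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, a median of $\lceil8\log(1/\delta)\rceil$ independent runs does so with probability at most $\delta$. ∎

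### A.4 Proof of Theorem 4.1

**Upper bound in (i).** If $Q\ge18\alpha/\rho$, apply Theorem 3.1 with $M=Q/2$. Otherwise the claimed rate is at least $(18\alpha)^{1-2\alpha}$, and any fixed probability vector has squared error at most $2$.

**The hard models.** Let $\bar Q=\max\{Q,1/\rho\}$ and choose $n=2^k$ with $8\bar Q\le n<16\bar Q$. The assumption on $L$ gives $(\alpha-1)(L-1)\ge\alpha k$. Put

$$
\mu=\frac1{2n},\qquad\Lambda=(\rho/\mu)^\alpha\ge16,\qquad\kappa=2^{-(\alpha-1)(L-1-k)}\le\frac1n.
$$

Only the tokens $0$ and $1$ are used, and the first token is uniform. At prefixes of probability zero, the next token is always $0$.

After token $0$, use a fixed continuation law whose contribution to $\sum_yp(y)^\alpha$ is exactly $\rho^\alpha$. Such a law exists by continuity: a deterministic continuation contributes $2^{-\alpha}\ge\rho^\alpha$, and a uniform one contributes $2^{-\alpha-(\alpha-1)(L-1)}\le\mu^\alpha\le\rho^\alpha$. All our models therefore lie in $\mathcal P_\rho$.

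After token $1$, the next $k$ tokens are uniform and select one of $n$ cells, each of probability $\mu$. Cell $i$ continues with zeros if $B_i=1$, and uniformly if $B_i=0$. Its contribution is $\mu^\alpha$ or $\kappa\mu^\alpha$, respectively. Draw the $B_i$ independently from $\mathrm{Bernoulli}(b)$, where

$$
b=\frac{\min\{\Lambda,n\}}{2n}\le\frac12.
$$

With $B=\sum_iB_i$, the probability under $\pi$ that the first token is $1$ equals

$$
g(B)=1-\frac{\Lambda}{\Lambda+n\kappa+(1-\kappa)B}.
$$

The increment $\Delta(j)=g(j+1)-g(j)$ is positive and decreasing. For $0\le j\le2\Lambda$,

$$
\Delta(j)\ge\frac{\Lambda(1-\kappa)}{(3\Lambda+2)^2}\ge\frac1{32\Lambda}. \tag{10}
$$

**Lower bound in (i).** Say that the algorithm *enters* a cell when it queries the prefix defining that cell or an extension of it. Reveal $B_i$ when cell $i$ is entered. Answers inside that cell depend only on $B_i$, and answers outside the cells depend on none of the bits. The number of cells entered is at most the number of paths.

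Let $\mathcal F$ be generated by the algorithm's randomness and everything it has seen when it stops. Let $U$ be the set of cells not entered. Given $\mathcal F$, the bits $(B_i)_{i\in U}$ are still independent $\mathrm{Bernoulli}(b)$. The variables $(B_i-b)/\sqrt{b(1-b)}$, for $i\in U$, are thus conditionally centred and orthonormal. Moreover,

$$
\mathbb E[g(B)(B_i-b)\mid\mathcal F]=b(1-b)\,\mathbb E[\Delta(B-B_i)\mid\mathcal F]\ge b(1-b)\,\mathbb E[\Delta(B)\mid\mathcal F].
$$

Bessel's inequality gives

$$
\operatorname{Var}(g(B)\mid\mathcal F)\ge b(1-b)\,|U|\,\big(\mathbb E[\Delta(B)\mid\mathcal F]\big)^2.
$$

By Markov's inequality, $\mathbb P(|U|<n/2)\le2Q/n\le1/4$ and $\mathbb P(B>2\Lambda)\le1/4$. The squared error averaged over the random model is at least $\mathbb E\operatorname{Var}(g(B)\mid\mathcal F)$. By Jensen's inequality and Equation 10, this is at least

$$
\frac{bn}4\Big(\mathbb E\big[\Delta(B)\mathbf 1\{|U|\ge n/2\}\big]\Big)^2\ge\frac{bn}{4(64\Lambda)^2}=2^{-15}\min\Big\{\frac1\Lambda,\frac n{\Lambda^2}\Big\}.
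$$

Since $\Lambda=(2n\rho)^\alpha$ and $n<16\bar Q$, the right side is at least a constant depending on $\alpha$ times $\min\{(\bar Q\rho)^{-\alpha},\bar Q^{1-2\alpha}\rho^{-2\alpha}\}$. This minimum is the claimed rate if $Q\ge1/\rho$, and equals $1$ otherwise.

**Part (ii).** Now take $n=2^k$ with $1/(2\rho)<n\le1/\rho$, so that $n\ge2$. The first $k$ tokens select a cell uniformly. One uniformly random cell continues with zeros, and all others continue uniformly. Then $\|p\|_\alpha\ge1/n\ge\rho$. The assumption on $L$ gives $(\alpha-1)(L-k)\ge k+4$, so the sharp cell has mass at least $16/17$ under $\pi$.

Treat the output as a final entry into its cell. Until the sharp cell is entered, all answers agree with those of the uniform model. The sharp cell is therefore among the first $n/2$ cells entered with probability at most $1/2$. Hence, with probability at least $16/17-1/2>2/5$, the algorithm enters at least $n/2$ cells before giving its output. Its expected cost, averaged over the sharp cell, is at least $n/5>1/(10\rho)$. ∎

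### A.5 Proof of Theorem 4.2

In both parts, limits are taken along an arbitrary sequence of models with $\pi_{\max}\to0$. The vocabulary and horizon may vary along the sequence, and in part (ii) so may the sampler. Bounds along all such sequences yield a $\delta$ depending only on $\alpha$ and $\eta$.

**Part (i).** Fix $\xi\in(0,1/2)$ with $(1+18\alpha)\xi<\eta$, and an integer $K$ to be chosen. Run $\mathrm{Scale}(\xi/K)$ independently $K$ times to obtain $s_1,\dots,s_K$, and define $s$ by

$$
s^\alpha=\frac{1-\xi}K\sum_{i=1}^Ks_i^\alpha.
$$

Run $\mathrm{Trial}(s,K)$ once. If it fails, use the sampler of Lemma 3.2. By Equation 6, this procedure is exact on every model.

By Equation 8, the variables $W_i=(s_ir)^\alpha$ converge in law to independent standard exponentials. By Equation 7, their positive moments converge as well. Hence $W=(sr)^\alpha$ converges in law to $W_*$, which is $1-\xi$ times an average of $K$ standard exponentials, and $\mathbb EW\to1-\xi$. After multiplication by $r$, the expected costs of the calls to Scale and of the Trial are, respectively,

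$$
\xi\,\mathbb EW_1^{1/\alpha}\le\xi+o(1)\qquad\text{and}\qquad c_\alpha\mathbb EW^{1/\alpha}\le c_\alpha(\mathbb EW)^{1/\alpha}\le c_\alpha+o(1).
$$

Every continuation is light when $K(W\pi_{\max})^{1-1/\alpha}\le c_\alpha$, an event whose probability tends to one. On that event, Equation 6 gives the conditional success probability $\varphi_K(W)$, where

$$
\varphi_K(x)=x\,\mathbb P(\mathrm{Poisson}(Kx)<K).
$$

This function is bounded and continuous, so the success probability tends to $\mathbb E\varphi_K(W_*)$.

As $K\to\infty$, we have $W_*\to1-\xi$ in probability. By Chebyshev's inequality, $\varphi_K(x)\to x$ uniformly on $[0,1-\xi/2]$. We can therefore fix $K$, depending only on $\xi$, so that $\mathbb E\varphi_K(W_*)\ge1-2\xi$. The total number $N$ of rollouts then satisfies

$$
\limsup r\,\mathbb EN\le\xi+c_\alpha+2\xi\cdot9\alpha<c_\alpha+\eta.
$$

**Part (ii).** Let $u$ attain the maximum in Equation 2, and put $p_{\max}=\max_yp(y)=r\pi_{\max}^{1/\alpha}=o(r)$. The inequality $r^\alpha\le p_{\max}^{\alpha-1}$ gives $r\le\pi_{\max}^{1-1/\alpha}\to0$.

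Greedily split the support into groups $A_1,\dots,A_k$ with masses $q_j\in[ur,\,ur+p_{\max}]$, leaving a remainder of mass less than $ur$. Then $k\to\infty$. Let $p_j$ be the model obtained by moving all the mass of $A_j$ to one member $y_j\in A_j$. Its power distribution gives the complement of $A_j$ mass at most

$$
\frac{r^\alpha}{r^\alpha+q_j^\alpha}\le\frac1{1+u^\alpha}.
$$

Couple the runs of the sampler on $p$ and $p_j$ by using the same internal randomness and replacing every draw in $A_j$ by $y_j$. Draws outside $A_j$ reveal the same likelihoods in both models, so the runs agree until $A_j$ is hit. Let $N$ be the number of rollouts used on $p$. Exactness on $p_j$ implies

$$
\mathbb P_p\big(\text{the first }N\text{ draws miss }A_j,\text{ and the output is not in }A_j\big)\le\frac1{1+u^\alpha}.
$$

Extend the draws from $p$ to an infinite independent sequence, and let $U_n$ be the fraction of groups missed by its first $n$ terms. The output lies in at most one group, so averaging over $j$ gives

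$$
\mathbb EU_N\le\frac1{1+u^\alpha}+\frac1k. \tag{11}
$$

For fixed $t\ge0$ and $n=\lfloor t/r\rfloor$, we have $\mathbb EU_n=\frac1k\sum_j(1-q_j)^n\to e^{-ut}$. The events of missing two different groups have nonpositive covariance, since $1-q_i-q_j\le(1-q_i)(1-q_j)$. Thus $\operatorname{Var}U_n\le1/k$, and $U_{\lfloor t/r\rfloor}\to e^{-ut}$ in probability.

Both functions of $t$ are nonincreasing with values in $[0,1]$, and the limit is continuous and vanishes at infinity. Comparison on a finite grid therefore gives

$$
\mathbb E\sup_{t\ge0}\big|U_{\lfloor t/r\rfloor}-e^{-ut}\big|\to0.
$$

This uniform bound may be applied at the random point $t=rN$. Jensen's inequality and Equation 11 then yield

$$
e^{-ur\,\mathbb EN}\le\mathbb Ee^{-urN}\le\frac1{1+u^\alpha}+o(1).
$$

Hence $\liminf r\,\mathbb EN\ge u^{-1}\log(1+u^\alpha)=c_\alpha$. ∎
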